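# Nearly tight complexity bounds for nonlinear rescaling methods with a fixed scaling parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonlinear rescaling (NR) method solves a convex program with $m$ inequality constraints by repeatedly minimizing a Lagrangian built from a scaling function $\psi$ and a parameter $\mu$. We keep $\mu$ fixed and ask how many minimizations are needed to reach accuracy $\varepsilon$. The multipliers may be updated by any rule that uses only the minimizers and the function values at them. We assume a known bound on the sum of the optimal multipliers, and treat a class of scaling functions containing the exponential, modified barrier and penalty-barrier ones. For $m^{-2}\le\mu\varepsilon\le1$ the worst-case answer, within a factor $O(\log^{5/2}m)$, is the least integer $T$ such that
$$\varphi'(1+m/T^2)\le\mu\varepsilon T,$$
where $\varphi=-\psi^*$ is the kernel of the associated entropy-like proximal method. The upper bound comes from a new accelerated algorithm, which tolerates inexact minimization. The lower bound holds for randomized methods and linear constraints. At fixed accuracy, a quadratic penalty branch forces order $m^{1/3}$ minimizations under every such rule, while order $\log m$ suffices for the standard exponential branches.

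*Keywords:* Convex optimization; Nonlinear rescaling; Multiplier methods; Acceleration; Oracle complexity

## 1. Introduction

The quadratic method of multipliers is the proximal algorithm applied to the dual problem [14]. This explains why it converges with a fixed penalty parameter. It also shows that its multiplier update can be improved, since the proximal algorithm can be accelerated [9].

Nonquadratic Lagrangians are attractive because they preserve the smoothness of the data. Polyak and Teboulle [13] showed that the nonlinear rescaling (NR) method with scaling function $\psi$ is dual to an entropy-like proximal method with kernel $\varphi=-\psi^*$. They proved dual convergence and ergodic primal convergence when $\psi'$ is log-convex. This condition excludes the barrier with a quadratic penalty branch of [4], and led them to introduce barriers with an exponential branch. They left the rate of convergence and the effect of inexact minimization for future work. Behind both questions is an older one [5, Ch. 5]: how does the choice of the Lagrangian govern the speed of a multiplier method?

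An analysis of one update formula cannot settle this, because slowness may be due to the formula and not to the Lagrangian. We therefore fix $\psi$ and the parameter $\mu$, and allow any update that sees the problem only through the minimizers and the function values at them. Under the assumptions of Section 2, and for $m^{-2}\le\mu\varepsilon\le1$, we prove that the best worst-case number of minimizations is
$$T=\min\{k\in\mathbb N:\ \varphi'(1+m/k^2)\le\mu\varepsilon k\}, \tag{1.1}$$
within a factor $O(\log^{5/2}m)$. No smoothness, Lipschitz bound or nondegeneracy of the data is needed.

Formula (1.1) has two regimes. If $\mu\varepsilon\ge m^{-1/2}$, the complexity depends on how fast $\psi$ penalizes violated constraints. If $\mu\varepsilon\le m^{-1/2}$, then $T$ is of order $(m/(\mu\varepsilon))^{1/3}$ for every scaling function in our class. In the second regime the error after $s$ minimizations is thus of order $m/(\mu s^3)$, up to logarithms, in place of the classical $1/(\mu s)$.

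Section 2 defines the methods considered, and Section 3 develops two tools. The accelerated algorithm is analyzed in Section 4, and the lower bound is proved in Section 5. Section 6 gives examples and an application to entropy-smooth minimization. Section 7 discusses what remains open.

We end this section by comparing with earlier work. Linear rates are known under further assumptions, such as nondegeneracy [12] or linear data [16]. For general convex problems and suitable kernels, the standard estimate is $O(1/s)$; see [15]. Yan and He [17] accelerate Bregman multiplier methods under a triangle scaling property, which the entropy does not have with exponent two. Dragomir et al. [7] showed that Bregman gradient methods cannot be accelerated for general kernels. Closest to our lower bound is the result of Aguirre and Ostrovskii [2], who prove an $\Omega(1/s)$ bound for entropy-smooth minimization in dimension $\Omega(s^2)$. Corollary 6.2 shows that this requirement on the dimension is necessary, up to logarithms. Upper bounds involving $m^{1/3}$, and its analogues for $p$-norm subproblems, are known for linear regression [1,8].

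Our algorithm borrows the averaging scheme of [3] and the level structure of [11]. Its center is a regularized Steiner point, and the estimate of its movement follows the idea of Bubeck et al. [6]. The exponent three also arises in Guzmán's problem on smooth minimization over an $\ell_1$ ball [10]. To our recollection, slowly moving centers were used for that problem in recent preprints of Martínez-Rubio, Guzmán and coauthors, and we claim no novelty for that device. The difficulty specific to NR is that the Lagrangian gives little smoothing in the directions where the multipliers are small.

## 2. Multiplier methods based on nonlinear rescaling

Consider the problem
$$(P)\qquad f^*=\inf\{f(x):\ g_i(x)\ge0,\ i=1,\dots,m,\ x\in X\},$$
where $X\subset\mathbb R^n$ is convex and $f,-g_1,\dots,-g_m$ are finite and convex on $X$. Its Lagrangian and dual function are
$$L(x,u)=f(x)-\sum_i u_ig_i(x),\qquad h(u)=\inf_{x\in X}L(x,u).$$

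A *scaling function* $\psi$ is twice continuously differentiable on $(t_0,\infty)$, where $-\infty\le t_0<0$, and equals $-\infty$ elsewhere. We assume throughout:

- (S1) $\psi(0)=0$ and $\psi'(0)=1$.
- (S2) $\psi'>0$ and $\psi''<0$ on $(t_0,\infty)$.
- (S3) $\psi(t)\to-\infty$ and $\psi'(t)\to\infty$ as $t\downarrow t_0$.
- (S4) For some $\kappa\in(0,1]$, $\psi''(t)\le-\kappa\psi'(t)^2$ for all $t\ge0$.

Condition (S4) says that $e^{\kappa\psi}$ is concave on $[0,\infty)$. It gives $(1/\psi')'\ge\kappa$ there, so
$$t\psi'(t)\le1/\kappa,\qquad t\ge0. \tag{2.1}$$
Thus $\psi'$ is a decreasing bijection onto $(0,\infty)$. As in [13], the kernel $\varphi(r)=\sup_t\{\psi(t)-rt\}=-\psi^*(r)$ satisfies $\varphi'=-(\psi')^{-1}$. Our last assumption on $\psi$ is:

- (S5) $\varphi'(r)$ grows at most polynomially as $r\to\infty$.

All the explicit examples in [13] satisfy (S1)–(S5), including the one with a quadratic branch. Put $\omega(q)=\varphi'(1+q)$. This function vanishes at zero and has a continuous positive derivative. Hence, for some $C_1\ge1$,
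$$q/C_1\le\omega(q)\le C_1q,\qquad 0\le q\le1. \tag{2.2}$$
All constants, including those in $O(\cdot)$, depend only on $\psi$ unless stated otherwise.

The rescaled Lagrangian is
$$F(x,v)=f(x)-\mu^{-1}\sum_i v_i\psi(\mu g_i(x)).$$
Given $R>0$, we consider the problems that satisfy:

- (P1) $f^*$ is finite, and $h(u^*)=f^*$ for some $u^*\ge0$ with $\|u^*\|_1\le R$.
- (P2) $F(\cdot,v)$ attains its minimum over $X$ for every $v\in\mathbb R^m_{++}$.

A point $x\in X$ is an *$\varepsilon$-solution* if $f(x)\le f^*+R\varepsilon$ and $g_i(x)\ge-\varepsilon$ for all $i$.

**Definition 2.1.** A *multiplier method* knows $\psi,\mu,R,\varepsilon,m$ and $X$. At each step it chooses $v\in\mathbb R^m_{++}$, and receives a minimizer $x$ of $F(\cdot,v)$ over $X$, together with $f(x)$ and $g(x)$. At the end it outputs a point of $X$. Its choices may be arbitrary measurable functions of the earlier answers and of a random seed. We denote by $N$ the least number of steps within which some method outputs an $\varepsilon$-solution, with probability at least $1/2$, on every problem with $m$ constraints satisfying (P1)–(P2).

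The classical NR algorithm takes as its next vector
$$\hat u_i=v_i\psi'(\mu g_i(x)),\qquad i=1,\dots,m. \tag{2.3}$$

Replacing $(f,g,v,\varepsilon)$ by $(\mu f/R,\mu g,v/R,\mu\varepsilon)$ reduces everything to the case $\mu=R=1$. **We use this normalization from now on**, and take $0<\varepsilon\le1$. The integer $T$ is defined by (1.1). By (2.2),
$$T=O\big(\max\{\sqrt m,\ (m/\varepsilon)^{1/3}\}\big). \tag{2.4}$$

We write $e$ for the vector of ones and $t_+=\max\{t,0\}$. Maxima and minima of vectors are taken by coordinates. We also put
$$U=\{p\in\mathbb R^m_+:\ e^Tp\le2\},\qquad \mathrm{KL}(p,u)=\sum_i\Big(p_i\log\frac{p_i}{u_i}-p_i+u_i\Big).$$

To allow inexact minimization, call $x\in X$ a *$\sigma$-answer* to $v$ if $F(x,v)$ is finite and $L(x,\hat u)\le h(\hat u)+\sigma$. For differentiable data we have $\nabla_xF(x,v)=\nabla_xL(x,\hat u)$. It is then enough that $\nabla_xF(x,v)^T(x-x')\le\sigma$ for all $x'\in X$.

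**Lemma 2.2.** (a) *A minimizer of $F(\cdot,v)$ is a $0$-answer to $v$.*

(b) *Let $x^s\in X$, and let $\lambda_s$ be convex weights with $\sum_s\lambda_sL(x^s,p)\le f^*+\varepsilon$ for all $p\in U$. Then $\bar x=\sum_s\lambda_sx^s$ is an $\varepsilon$-solution.*

**Proof.** (a) Let $x$ be a minimizer and $x'\in X$. The function
$$\tau\mapsto(1-\tau)f(x)+\tau f(x')-\sum_iv_i\psi\big((1-\tau)g_i(x)+\tau g_i(x')\big)$$
is at least $F((1-\tau)x+\tau x',v)$ on $[0,1]$, with equality at $0$. Its derivative at $0$ is therefore nonnegative. That derivative is $L(x',\hat u)-L(x,\hat u)$.

(b) Let $b=\max_i(-g_i(\bar x))_+$. By convexity, $f(\bar x)+2b=\max_{p\in U}L(\bar x,p)\le f^*+\varepsilon$. By (P1), $f^*\le L(\bar x,u^*)\le f(\bar x)+b$. Hence $b\le\varepsilon$ and $f(\bar x)\le f^*+\varepsilon$. $\square$

## 3. A safeguarded update and a stable center

The update (2.3) can make a multiplier very small in one step. We first estimate what is lost by limiting this decrease. Let $\bar\psi(t)=t$ for $t\le0$ and $\bar\psi(t)=\psi(t)$ for $t\ge0$. Define
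$$\bar L(x,u)=f(x)-\sum_iu_i\bar\psi(g_i(x)),\qquad \bar h(u)=\inf_{x\in X}\bar L(x,u).$$
We have $\bar\psi(t)\le t$ for all $t$, and $\bar\psi(t)\ge0$ for $t\ge0$. Therefore
$$\bar L(x,u)\ge L(x,u),\qquad \bar h(u)\le f^*\qquad(u\ge0). \tag{3.1}$$
For $y\ge0$ and $v>0$, put
$$D(y,v)=\sum_{i:\,y_i\le v_i}\frac{(v_i-y_i)^2}{\kappa v_i}+\sum_{i:\,y_i>v_i}(y_i-v_i)\,\varphi'(y_i/v_i). \tag{3.2}$$

**Proposition 3.1.** *Let $x$ be a $\sigma$-answer to $v$, let $y\ge0$, and set $u^+=\max\{\hat u,\min\{v,y\}\}$. Then*
$$\bar h(u^+)\ge\bar L(x,y)-D(y,v)-\sigma.$$

**Proof.** For every $x'\in X$,
$$f(x')\ge f(x)+\sum_i\hat u_i\big(g_i(x')-g_i(x)\big)-\sigma.$$
Fix $i$, and write
$$t=g_i(x),\quad \hat r=\psi'(t),\quad r=y_i/v_i,\quad r_1=\min\{1,r\},\quad r^+=\max\{\hat r,r_1\}.$$
It suffices to show that, for every real $t'$, the quantity
$$\chi(t')=r^+\bar\psi(t')-r\bar\psi(t)-\hat r(t'-t)$$
is at most the $i$th term of (3.2) divided by $v_i$.

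Suppose that $t<0$. Then $r^+=\hat r>1$, and $\bar\psi(t')\le t'$ gives $\chi(t')\le(r-\hat r)|t|$. This is nonpositive if $r\le\hat r$. If $r>\hat r$, it is at most $(r-1)\varphi'(r)$, because $|t|=\varphi'(\hat r)$.

Suppose that $t\ge0$. The function $\chi$ is nondecreasing on $(-\infty,0]$. Either $r^+=r_1$, or $r^+=\hat r$ and $\chi$ is largest at $0$. Since $r\psi(t)\ge r_1\psi(t)$, in both cases
$$\sup\chi\le\sup_{t'\ge0}\big\{r_1(\psi(t')-\psi(t))-\hat r(t'-t)\big\}.$$
Let $\zeta=\kappa(\psi(t')-\psi(t))$. Concavity of $e^{\kappa\psi}$ on $[0,\infty)$ gives $e^\zeta-1\le\kappa\hat r(t'-t)$. Consequently
$$\kappa\sup\chi\le\sup_\zeta\{r_1\zeta-e^\zeta+1\}=r_1\log r_1-r_1+1\le(1-r_1)^2.\qquad\square$$

The second tool is a center for subsets of $U$. It must move little as the set shrinks, and its coordinates must not be too small relative to the set.

Fix $0<\delta\le1/m$ and $a\in\mathbb R^m_{++}$. Put $\Lambda=\log(3/\delta)>1$, and write $\tilde p=p+\delta e$. Let $K$ be a nonempty compact convex subset of $\{p\in U:\ a^Tp\le3\}$. For $G\in\mathbb R^m$, define
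$$\pi_K(G)=\max_{p\in K}\sum_i\Big(G_ia_ip_i-\tilde p_i\log\tilde p_i+\frac1m\log\tilde p_i\Big), \tag{3.3}$$
and let $z_K(G)$ be the unique maximizer. Taking $G$ standard Gaussian, set
$$z(K)=\mathbb E\,z_K(G)\in K,\qquad V(K)=\mathbb E\,\pi_K(G).$$
Both are deterministic functions of $K$, $a$ and $\delta$.

**Lemma 3.2.** *Let $K'\subset K$ be two such sets. Put $z=z(K)$, $z'=z(K')$ and $\Delta=V(K)-V(K')\ge0$. Then*

(a) $|V(K)|\le10\Lambda$;

(b) $\sum_ip_i/\tilde z_i\le21m\Lambda$ *for all $p\in K$;*

(c) $\mathrm{KL}(\tilde z',\tilde z)\le\Delta$;

(d) $\big(\sum_ia_i^2(z_i'-z_i)^2\big)^{1/2}\le4\sqrt\Lambda\,\Delta+\delta$.

**Proof.** (a) For $p\in U$ we have $e^T\tilde p\le3$ and $|\log\tilde p_i|\le\Lambda$. Hence $|\pi_K(G)|\le3\|G\|_\infty+4\Lambda$. Since $\mathbb E\exp(G_i^2/4)=\sqrt2$, Jensen's inequality gives
$$\mathbb E\|G\|_\infty^2\le4\log(\sqrt2\,m)\le4\Lambda.$$
It follows that
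$$(\mathbb E\,\pi_K^2)^{1/2}\le10\Lambda, \tag{3.4}$$
which implies (a).

(b) Let $b=z_K(G)$ and $p\in K$. The optimality condition in (3.3) reads
$$\sum_i\Big(G_ia_i-\log\tilde b_i-1+\frac1{m\tilde b_i}\Big)(p_i-b_i)\le0. \tag{3.5}$$
Therefore
$$\frac1m\sum_i\frac{p_i}{\tilde b_i}\le1+4(\Lambda+1)+6\|G\|_\infty.$$
The right side has expectation at most $21\Lambda$, and the left side is convex in $b$. Jensen's inequality gives (b).

(c) Expand the objective of (3.3) about $z_K(G)$, and evaluate it at $z_{K'}(G)$. The first-order term is nonpositive by (3.5). The remainder of the entropy term is $-\mathrm{KL}$, and that of the logarithmic term is nonpositive. Thus
$$W(G):=\pi_K(G)-\pi_{K'}(G)\ge\mathrm{KL}\big(\tilde z_{K'}(G),\tilde z_K(G)\big).$$
Take expectations and use the joint convexity of $\mathrm{KL}$.

(d) The function $\pi_K$ is convex and Lipschitz. Since its maximizer is unique, it is differentiable, with $\partial_i\pi_K=a_i(z_K)_i$. Gaussian integration by parts gives $a_i(z_i-z_i')=\mathbb E[G_iW]$. The left side of (d) therefore equals $\mathbb E[ZW]$, where $Z$ is the inner product of $G$ with a suitable unit vector. For $\tau\ge0$,
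$$\mathbb E(Z-\tau)_+^2=\frac1{\sqrt{2\pi}}\int_0^\infty t^2e^{-(t+\tau)^2/2}\,dt\le e^{-\tau^2/2}.$$
Using $W\ge0$, the Cauchy–Schwarz inequality and (3.4), we get
$$\mathbb E[ZW]\le\tau\Delta+\mathbb E[(Z-\tau)_+W]\le\tau\Delta+20\Lambda e^{-\tau^2/4}.$$
Choose $\tau=4\sqrt\Lambda$. The last term is then $20\Lambda e^{-4\Lambda}\le e^{-\Lambda}\le\delta$. $\square$

## 4. Convergence analysis of an accelerated NR algorithm

Let $c_0\in(0,1/126]$ be a constant, to be fixed in Proposition 4.3. The parameters are
$$\eta=\frac{c_0}T,\qquad \delta=\Big(\frac{\eta\varepsilon}m\Big)^2,\qquad \Lambda=\log\frac3\delta,\qquad M=126\,m\Lambda,$$
$$J=\lceil\Lambda T\rceil,\qquad \theta=\frac1{2J},\qquad \sigma=\frac{\theta\varepsilon}{16}.$$
The algorithm maintains a vector $u\ge0$ and a number $\alpha$. From the answers $x^1,x^2,\dots$ received so far, it forms
$$H(p)=\min_sL(x^s,p),\qquad \beta=\max_{p\in U}H(p).$$

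**Start.** Obtain a $\sigma$-answer $x^1$ to $v=e/m$. Set $b=\max_i(-g_i(x^1))_+$ and $A=2b+2/\kappa$. Then set
$$y_i=\frac1{m\,(1+g_i(x^1)_+/A)},\qquad u=\max\{\hat u,y\},\qquad \alpha=f(x^1)-A-2/\kappa.$$

**Phase.** Set $\gamma=\beta-\alpha$, and stop if $\gamma\le\varepsilon$. Otherwise set
$$w=u,\qquad a_i=1+\frac1{M(w_i+\delta)}.$$
The quantities $\gamma,w,a$ stay fixed during the phase. Let $K=\{p\in U:\ H(p)\ge\alpha+\gamma/2\}$ and $z=z(K)$. Repeat the following steps.

1. Obtain a $\sigma$-answer $x$ to $v=(1-\theta)u+\theta z+\delta e$. Update $H$, $\beta$ and $K$.
2. If $\beta<\alpha+3\gamma/4$, begin a new phase.
3. Set $z^+=z(K)$ and $y=(1-\theta)u+\theta z^+$. If $D(y,v)\le\sigma$, the step is *serious*, and $u$ is replaced by $u^+=\max\{\hat u,\min\{v,y\}\}$. Otherwise the step is *null*, and $u$ is kept. In both cases replace $z$ by $z^+$.
4. If this phase has made $J$ serious steps, increase $\alpha$ by $\gamma/8$ and begin a new phase.

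**Output.** By linear programming duality, there are convex weights $\lambda_s$ with $\max_{p\in U}\sum_s\lambda_sL(x^s,p)=\beta$. Return $\sum_s\lambda_sx^s$.

The analysis rests on three properties:

- (i) the multipliers stay large enough relative to the remaining dual candidates;
- (ii) $\alpha$ is always a lower bound for $f^*$;
- (iii) a phase contains few null steps.

Let $S=\{p\in U:\ H(p)\ge\alpha\}$. This set only shrinks during the run. Call a vector $u\ge0$ *central* if
$$\sum_i\frac{p_i}{u_i+\delta}\le M\qquad\text{for all }p\in S.$$
The central vectors form a convex set, which is closed under increasing coordinates. A central vector stays central at all later times.

**Proposition 4.1.** *The algorithm is well defined, and $u$ is always central.*

**Proof.** At the start, every $p\in S$ satisfies
$$\sum_ip_ig_i(x^1)_+\le f(x^1)-\alpha+2b=2A.$$
Hence $\sum_ip_i/y_i\le4m$, and $u$ is central.

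Suppose that $w$ is central at the beginning of a phase. Then $a^Tp\le3$ on $S$, and hence on every set $K$ of the phase. Whenever a center is computed, there is $p^\circ\in U$ with $H(p^\circ)\ge\alpha+3\gamma/4$. So $K$ is nonempty and Lemma 3.2 applies.

Moreover, concavity of $H$ gives $\frac13p+\frac23p^\circ\in K$ for each $p\in S$. By Lemma 3.2(b),
$$\sum_i\frac{p_i}{z(K)_i+\delta}\le63m\Lambda=M/2\qquad(p\in S).$$
Adding these inequalities for $z$ and $z^+$ shows that $\min\{z,z^+\}$ is central. At a serious step,
$$u^+\ge(1-\theta)u+\theta\min\{z,z^+\}, \tag{4.1}$$
so $u^+$ is central. $\square$

**Proposition 4.2.** *At the beginning of every phase, $\alpha\le\bar h(u)\le f^*$. The number of phases is $O(\log(2m/\varepsilon))$.*

**Proof.** At the start $y\le v$, so $D(y,v)\le1/\kappa$. Also
$$\sum_iy_i\bar\psi(g_i(x^1))\le\sum_iy_ig_i(x^1)_+\le A.$$
Since $\sigma\le1/\kappa$, Proposition 3.1 gives $\bar h(u)\ge\alpha$.

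At a serious step, $z^+$ belongs to the updated set $K$. By (3.1),
$$\bar L(x,z^+)\ge L(x,z^+)\ge\alpha+\gamma/2.$$
The function $\bar L(x,\cdot)$ is affine, and $2\sigma\le\theta\gamma/8$. Proposition 3.1 therefore yields
$$\bar h(u^+)\ge(1-\theta)\bar h(u)+\theta(\alpha+3\gamma/8).$$
In particular, the inequality $\bar h(u)\ge\alpha$ is preserved within the phase. Since $(1-\theta)^J\le e^{-1/2}<2/3$, after $J$ serious steps we have $\bar h(u)\ge\alpha+\gamma/8$. This justifies the increase in Step 4. The inequality $\bar h(u)\le f^*$ is part of (3.1).

Each phase multiplies $\beta-\alpha$ by at most $7/8$. The initial value of this gap is $2A$, so it remains to bound $b$. From
$$L(x^1,u^*)\ge f^*\ge h(\hat u)\ge L(x^1,\hat u)-\sigma$$
we obtain $-\sum_i\hat u_ig_i(x^1)\le b+\sigma$. By (2.1), the left side is at least $b\psi'(-b)/m-1/\kappa$. Thus
$$b\psi'(-b)\le m(b+2/\kappa).$$
It follows that $b\le\max\{2/\kappa,\varphi'(2m)\}$, and (S5) completes the proof. $\square$

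The definition of $T$ enters in the next result.

**Proposition 4.3.** *If $c_0$ is small enough, depending only on $\psi$, then each phase has $O(T\Lambda^{3/2})$ null steps.*

**Proof.** Consider an execution of Step 3, and let $\Delta$ be the decrease of $V(K)$ caused by the new answer. We shall show that the step is serious whenever
$$\Delta\le\eta/(8\sqrt\Lambda). \tag{4.2}$$
This suffices, because by Lemma 3.2(a) the decreases in one phase add up to at most $20\Lambda$.

Assume (4.2), and write
$$d=z^+-z,\qquad q_i=\theta|d_i|/v_i,\qquad \rho=m/T^2.$$
Fewer than $J$ serious steps have preceded this one in the phase. By (4.1) and $(1-\theta)^J\ge1/2$, we have $v_i\ge(w_i+\delta)/2$. Consequently
$$1/v_i\le2Ma_i\le2Ma_i^2.$$
Since $\delta\le\eta/2$, Lemma 3.2(d) gives $\sum_ia_i^2d_i^2\le\eta^2$. Also $2\theta M\eta\le126c_0\,m/T^2\le\rho$. Hence
$$\max_iq_i\le\rho,\qquad \sum_i|d_i|q_i\le\eta\rho. \tag{4.3}$$

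A second estimate comes from the entropy. Since $v_i\ge\theta\tilde z_i$, we have $q_i\le|d_i|/\tilde z_i$. By Taylor's formula, the $i$th term of $\mathrm{KL}(\tilde z^+,\tilde z)$ is at least $d_i^2/(2(\tilde z_i+|d_i|))$. Lemma 3.2(c) now gives
$$\Sigma:=\sum_i|d_i|\min\{1,q_i\}\le\sum_i\frac{2d_i^2}{\tilde z_i+|d_i|}\le4\Delta\le\eta.$$
Together with (4.3), this proves
$$\Sigma\le\eta\min\{1,\rho\}. \tag{4.4}$$

We now bound the terms of $D(y,v)$, using $y-v=\theta d-\delta e$.

If $y_i>v_i$, then by (2.2) and (4.3) the $i$th term is at most
$$\theta|d_i|\,\omega(q_i)\le\theta\,(C_1+\omega(\rho))\,|d_i|\min\{1,q_i\}.$$

If $y_i\le v_i$ and $d_i\ge0$, the term is at most $\delta/\kappa$, because $v_i-y_i\le\delta\le v_i$.

If $d_i<0$, then $|d_i|\le z_i$ and so $q_i\le1$. In this case the term equals
$$\frac{(\delta+\theta|d_i|)^2}{\kappa v_i}\le\frac2\kappa\big(\delta+\theta|d_i|\min\{1,q_i\}\big).$$

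By (2.2), $\min\{1,\rho\}\le C_1\omega(\rho)$. Summing the terms and using (4.4), we find a constant $C_2$, independent of $c_0$, such that
$$D(y,v)\le\frac{2m\delta}\kappa+\theta\Big(C_1+\frac2\kappa+\omega(\rho)\Big)\Sigma\le\frac{2m\delta}\kappa+C_2\,\theta\eta\,\omega(\rho).$$
The definition of $T$ gives $\eta\,\omega(\rho)\le c_0\varepsilon$. Finally, $1/\theta\le4\Lambda T$ and $\Lambda\sqrt\delta\le2$, so
$$m\delta/\theta\le4(\Lambda\sqrt\delta)(Tm\sqrt\delta)\le8c_0\varepsilon.$$
Thus $D(y,v)\le(16/\kappa+C_2)c_0\theta\varepsilon$. This is at most $\sigma$ when $c_0$ is small enough. $\square$

**Theorem 4.4.** *Assume (S1)–(S5) and (P1)–(P2), and let $0<\varepsilon\le1$. For any choice of $\sigma$-answers, the algorithm returns an $\varepsilon$-solution after*
$$O\big(T\log^{5/2}(2m/\varepsilon)\big)$$
*minimizations.*

**Proof.** By (2.4), $\Lambda=O(\log(2m/\varepsilon))$. A phase consists of at most $J$ serious steps, $O(T\Lambda^{3/2})$ null steps, and one further minimization. Proposition 4.2 bounds the number of phases. On stopping, $\beta\le\alpha+\varepsilon\le f^*+\varepsilon$, and Lemma 2.2(b) applies. $\square$

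## 5. A lower bound for all multiplier methods

We construct a random linear feasibility problem. A solution must spread its mass over many cheap coordinates, while a minimization discloses only a bounded number of them on average.

Let $k=\min\{T-1,\lfloor m/128\rfloor\}$, and suppose for now that $k\ge1000$. Put
$$B=k\varepsilon/2,\qquad \nu=\frac{\varepsilon m}{16k}\ge8\varepsilon.$$
Let $\xi_1,\dots,\xi_m$ be independent exponential variables with mean $\nu$. The problem is
$$X=\{x\in\mathbb R^m_+:\ e^Tx=1\},\qquad f=0,\qquad g_i(x)=\varepsilon-Bx_i-\xi^Tx. \tag{5.1}$$

Each $\xi_j$ is below $\varepsilon/2$ with probability $1-e^{-8k/m}\ge4k/m$. By Chebyshev's inequality, at least $k$ of them are below $\varepsilon/2$ with probability at least $1-1/k$. The vector with entries $1/k$ on $k$ such coordinates is then strictly feasible. Every feasible instance satisfies (P1) with $u^*=0$, and satisfies (P2) by compactness and lower semicontinuity.

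Since $k<T$, we have $k\varepsilon<\omega(m/k^2)$. Hence $\psi'(-B)\le1+m/k^2$. By (2.2) and $\varepsilon\le1$, we also have $\varepsilon\le C_1m/k^2$. Moreover $1/\psi'(\varepsilon)=1+O(\varepsilon)$. Therefore
$$\varrho:=\frac{\psi'(-B)}{\psi'(\varepsilon)}-1=O(m/k^2). \tag{5.2}$$

As $f=0$, we may rescale each query so that $e^Tv=1$. Define
$$\zeta=\min_j\{\xi_j+B(1+\varrho)v_j\},\qquad I(v)=\{j:\ \xi_j+B(1-\varrho)v_j\le\zeta\}.$$

**Lemma 5.1.** *If (5.1) is feasible, the answer to $v$ is determined by $v$, the set $I(v)$, and the numbers $\xi_j$, $j\in I(v)$.*

**Proof.** The affine map $g$ is injective on $X$. By strict concavity of $\psi$, the minimizer $x$ of $F(\cdot,v)$ is unique.

Comparison with a feasible point gives $F(x,v)\le0$, so $g_i(x)\ge0$ for some $i$. Hence $\xi^Tx\le\varepsilon$, and $-B\le g_i(x)\le\varepsilon$ for all $i$. The vector $p=\hat u/e^T\hat u$ therefore satisfies
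$$(1-\varrho)v_j\le p_j\le(1+\varrho)v_j.$$
By Lemma 2.2(a), $x$ minimizes $\sum_j(\xi_j+Bp_j)x_j$ over the simplex. Its support is thus contained in $I(v)$. So $x$ is the unique minimizer of $F(\cdot,v)$ on the face indexed by $I(v)$. On that face, $F$ and $g$ depend only on the stated data. $\square$

**Theorem 5.2.** *There is a constant $c>0$ with the following property, for all $m$ and $0<\varepsilon\le1$. Suppose that a multiplier method finds an $\varepsilon$-solution, with probability at least $1/2$, for every strictly feasible system of $m$ linear inequalities on the simplex. Then its worst-case number of minimizations is at least $\lfloor c\min\{m,T\}\rfloor$.*

**Proof.** If $k<1000$, the claim is trivial for small $c$. Otherwise, run the method on (5.1) as follows. At each query $v$, disclose $I(v)$ and the values $\xi_j$, $j\in I(v)$. Answer with the minimizer over the corresponding face, or end the run with an arbitrary output if $F$ is infinite on that face. By Lemma 5.1, this is the true run whenever the instance is feasible. Fix the random seed.

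We claim that, conditionally on all disclosures, the undisclosed variables are independent, and each is a known nonnegative number plus an exponential variable of mean $\nu$. Indeed, an index attaining $\zeta$ belongs to $I(v)$, so $\zeta$ is determined by the disclosed values. Given those values, the only new condition on the other variables is
$$\xi_j>\zeta-B(1-\varrho)v_j\qquad(j\notin I(v)).$$
These are separate lower bounds. The claim follows by induction from the memoryless property. In particular, each undisclosed variable has conditional density at most $1/\nu$.

Consider a query and an index $j$ not yet disclosed. Let $\zeta_j$ be the minimum defining $\zeta$ with $j$ omitted. If $j\in I(v)$, then $\xi_j+B(1+\varrho)v_j$ is either below $\zeta_j$ or in the interval $[\zeta_j,\zeta_j+2B\varrho v_j]$. The first case occurs for at most one index. The second has conditional probability at most $2B\varrho v_j/\nu$. By (5.2), the expected number of newly disclosed indices is thus at most
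$$1+2B\varrho/\nu=1+16\varrho k^2/m\le C_3$$
for a constant $C_3$.

Suppose that the method makes at most $k/(80C_3)$ queries. By Markov's inequality, more than $k/8$ indices are disclosed with probability at most $1/10$.

Condition on a history with at most $k/8$ disclosed indices, and let $\bar x$ be the output. To be an $\varepsilon$-solution, it must satisfy
$$\max_j\bar x_j\le4/k,\qquad \xi^T\bar x\le2\varepsilon\le\nu/4.$$
If the first inequality holds, at least half of the mass of $\bar x$ is on undisclosed coordinates. Then $\xi^T\bar x$ has conditional mean at least $\nu/2$, and conditional variance at most $\nu^2\sum_j\bar x_j^2\le4\nu^2/k$. By Chebyshev's inequality, the second inequality holds with probability at most $64/k$.

The probability of success is therefore at most $1/10+64/k<1/5$, and this remains true after averaging over the seed. The hypothesis makes it at least $\frac12(1-1/k)$. This contradiction shows that more than $k/(80C_3)$ queries are needed. $\square$

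**Remark 5.3.** The proof also covers methods that choose a separate parameter $\mu_i\in(0,\mu]$ for each constraint at each step, since the bounds on $p_j$ in Lemma 5.1 are unchanged.

The simplex can be replaced by $X=\mathbb R^m$ if concave constraints are allowed. Subtract from each $g_i$ the distance to the simplex, multiplied by a number larger than $B+\|\xi\|_2$. Projection onto the simplex then increases every $g_i$. So the answers do not change, and the output may be projected.

We now combine the two bounds, in the original variables.

**Theorem 5.4.** *Let $\psi$ satisfy (S1)–(S5), let $m\ge2$, and let $m^{-2}\le\mu\varepsilon\le1$. Let $N$ be as in Definition 2.1, and let $T$ be given by (1.1). There are constants $c,C>0$, depending only on $\psi$, such that*
$$c\,T\le N\le C\,T\log^{5/2}m.$$

**Proof.** The upper bound follows from Theorem 4.4 and Lemma 2.2(a). In the stated range, (2.4) gives $T=O(m)$. The lower bound follows from Theorem 5.2 and the trivial bound $N\ge1$. $\square$

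## 6. Examples

We return to $\mu=R=1$. Formula (1.1) can be rewritten as $T=\lceil b/\varepsilon\rceil$, where $b>0$ solves
$$b^2\big(\psi'(-b)-1\big)=m\varepsilon^2. \tag{6.1}$$
If $\varepsilon\le m^{-1/2}$, then $b$ is bounded and the left side is of order $b^3$. So $T$ is of order $(m/\varepsilon)^{1/3}$ for every $\psi$. For $m^{-1/2}\le\varepsilon\le1$, equation (6.1) gives the following table.

| Scaling function | $\varphi'(r)$ for $r\ge2$ | Order of $T$ |
|---|---|---|
| Logarithmic barrier, $\log(1+t)$ | $1-1/r$ | $1/\varepsilon$ |
| Hyperbolic barrier, $t/(1+t)$ | $1-r^{-1/2}$ | $1/\varepsilon$ |
| Exponential, $1-e^{-t}$ | $\log r$ | $\varepsilon^{-1}\log(2+m\varepsilon^2)$ |
| Exponential branch [13] | $\frac12(1+\log(r/2))$ | $\varepsilon^{-1}\log(2+m\varepsilon^2)$ |
| Quadratic branch [4] | $r/4$ | $(m/\varepsilon)^{1/3}$ |

The last two functions equal $\log(1+t)$ for $t\ge-\frac12$. For $t\le-\frac12$ they equal $1-\log2-e^{-2t-1}$ and $\frac12-\log2-2t^2$, respectively.

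### 6.1. Exponential and quadratic penalty branches

For the exponential scaling function and the exponential branch, the classical update is already optimal in part of the range. The estimate needed is standard (cf. [15]), and we include its short proof.

**Proposition 6.1.** *Suppose that $1+\tau t\le1/\psi'(t)\le e^{\tau t}$ on $(t_0,\infty)$ for some $\tau>0$. Start the classical NR algorithm at $u^0=e/m$, with exact minimization. The average of its first $s$ minimizers is an $\varepsilon$-solution once $s\ge2\log(2m)/(\tau\varepsilon)$.*

**Proof.** Let $p\in U$ and $t_i=g_i(x^{j+1})$. By (2.3),
$$\begin{aligned}
\mathrm{KL}(p,u^j)-\mathrm{KL}(p,u^{j+1})&=\sum_i\Big(p_i\log\psi'(t_i)+u_i^{j+1}\big(1/\psi'(t_i)-1\big)\Big)\\
&\ge\tau\sum_i(u_i^{j+1}-p_i)t_i\\
&\ge\tau\big(L(x^{j+1},p)-f^*\big).
\end{aligned}$$
The last inequality uses $L(x^{j+1},u^{j+1})=h(u^{j+1})\le f^*$. Sum over $j$, use $\mathrm{KL}(p,u^0)\le2\log(2m)$, and apply Lemma 2.2(b). $\square$

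The hypothesis holds, with $\tau=-\psi''(0)$, whenever $1/\psi'$ is both convex and log-concave. This covers the first four rows of the table.

Fix $\vartheta<1/2$, and let $m^{-\vartheta}\le\varepsilon\le1$. For the exponential scaling function and the exponential branch, Theorem 5.4 and Proposition 6.1 give
$$N=\Theta(\varepsilon^{-1}\log m),$$
with constants that also depend on $\vartheta$. For the quadratic branch, every multiplier method needs $\Omega((m/\varepsilon)^{1/3})$ minimizations. Thus the exponential branch, introduced in [13] to obtain a convergence proof, also reduces the worst-case dependence on $m$ from polynomial to logarithmic at fixed accuracy.

### 6.2. Entropy-smooth minimization

The same algorithm gives an accelerated gradient method. Let $\Delta_m$ be the unit simplex in $\mathbb R^m$.

**Corollary 6.2.** *Let $\Phi$ be finite and convex on $\Delta_m$, and differentiable on its relative interior. Suppose that*
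$$\Phi(y)\le\Phi(v)+\nabla\Phi(v)^T(y-v)+\mathrm{KL}(y,v)$$
*for all $y,v\in\Delta_m$ with $v>0$. For $0<\varepsilon\le1$, a point $u$ with $\Phi(u)\le\inf\Phi+\varepsilon$ can be found using*
$$O\big((m/\varepsilon)^{1/3}\log^{5/2}(2m/\varepsilon)\big)$$
*evaluations of $\Phi$ and its gradient.*

**Proof.** Use the algorithm of Section 4 with $\varphi'=\log$ and $\kappa=1$. Then $T\le\lceil(m/\varepsilon)^{1/3}\rceil$. Replace $U$ by $\Delta_m$ and $\bar h$ by $-\Phi$. Answer a query $v$ with the tangent affine function $l$ of $-\Phi$ at $v/e^Tv$. This function takes the place of both $L(x,\cdot)$ and $\bar L(x,\cdot)$. At a serious step set $u^+=y$, which lies in $\Delta_m$ and satisfies (4.1).

For $y\in\Delta_m$ we have
$$\mathrm{KL}(y,v/e^Tv)\le\mathrm{KL}(y,v)\le D(y,v).$$
The second inequality holds because $r\log r-r+1$ is at most both $(r-1)^2$ and $(r-1)\log r$. Hence $-\Phi(y)\ge l(y)-D(y,v)$, which replaces Proposition 3.1.

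To start, query $e/m$. Put $t_i=\beta-l(e_i)\ge0$, where $e_i$ is the $i$th vertex of $\Delta_m$. Set $u_i=1/(m(1+t_i))$, and add the missing mass to a coordinate with $t_i=0$. Then $l(u)\ge\beta-1$ and $\mathrm{KL}(u,e/m)\le\log m$. So $\alpha=\beta-1-\log m$ satisfies $\alpha\le-\Phi(u)$. Every $p\in S$ has $\sum_ip_it_i\le1+\log m$, so $u$ is central.

The analysis of the phases is unchanged. On stopping,
$$-\Phi(u)\ge\alpha\ge\beta-\varepsilon\ge\sup(-\Phi)-\varepsilon.\qquad\square$$

## 7. Concluding remarks

The kernel $\varphi$ was introduced in [13] to describe one multiplier update. Theorem 5.4 shows that it also determines, up to logarithms, the best that any update in the sense of Definition 2.1 can achieve with the same Lagrangian.

The results have three limitations. First, they count minimizations. We have not analyzed the cost of a minimization, or the cost of approximating the Gaussian average that defines the center. Second, the lower bound does not cover updates that use derivatives of the data, such as Newton steps on the multipliers, or scaling parameters larger than $\mu$. Third, the factor $\log^{5/2}m$ is too large to decide whether a modified barrier with its best update is faster than the exponential Lagrangian. Removing this factor, and attaining (1.1) with an update as cheap as (2.3), remain open.
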